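# THE EXACT COST OF CHOOSING THE SERIES LENGTH IN NONPARAMETRIC INSTRUMENTAL VARIABLES ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2014) gave an empirical rule for the length of a nonparametric instrumental variables series estimator. He bounded its asymptotic risk by $2+(4/3)\log n$ times the risk at the best length. We replace this factor by one computed from the covariance matrix of the estimated coefficients. Our rule requires no knowledge of the operator's eigenvalues or eigenfunctions. Its bound holds in probability and, with a second calibration, for the actual mean-square error. Under a link condition, and for oracle risks of at least $(\log n)/n$, the factor is $1+o(1)$ in mildly ill-posed problems. In severely ill-posed problems it is of order $\log\log n$ in probability and $\log n$ in mean. Under a further regularity condition on the design, no estimator improves these orders. The factor in mean is then sharp including its constant, length by length over a specified range, even for non-diagonal operators. For diagonal designs with ill-posedness $\exp(\beta J^\gamma)$, $0<\gamma\le1$, adaptation in mean is asymptotically free exactly when $\gamma<1/2$, or $\gamma=1/2$ and $\beta\le0.362\ldots$.

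Key words: Adaptive estimation, ill-posed inverse problem, oracle inequality, series estimation

JEL Classification: C13, C14, C26

## 1. INTRODUCTION

We observe $n$ independent copies of $(Y,X,W)$ and wish to estimate $g$ in

$$Y=g(X)+U,\qquad \mathbb E(U\mid W)=0. \tag{1.1}$$

Series estimators of $g$ were developed by Newey and Powell (2003) and Blundell, Chen, and Kristensen (2007), among others. Optimal rates are due to Hall and Horowitz (2005) and Chen and Reiss (2011). The best number of terms depends on unknown features of the population. This paper asks how much accuracy must be lost by choosing it from the data.

Horowitz (2014) bounded the loss by the factor $2+(4/3)\log n$ and asked whether the logarithm is necessary. His bound concerns the mean of the leading term of the error, so it does not control the actual mean-square error. Asin and Johannes (2016) did control that error and obtained minimax rates over many classes, allowing dependent data and errors with finitely many moments. Their bound has an unspecified leading constant and uses an upper proxy for the variance. Chen, Christensen, and Kankanala (2021) obtained adaptive sup-norm rates, and Tan and Syrgkanis (2026) studied adaptation by the discrepancy principle. These results do not identify the smallest possible factor.

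We make three contributions.

1. We prove an oracle inequality with an explicit factor, in probability and in mean (Theorems 3.1 and 3.2). Its basic form holds under Horowitz's conditions, with the density of $W$ bounded below, and needs less smoothness than he assumes. In probability, the factor is always at most $(4/9+o(1))\log n$. It is at most $(2+o(1))\log\log n$ in the severely ill-posed case.
2. Under a link condition we obtain a refined factor $\Pi_J$ for each series length $J$. With one more condition on the design, we prove a lower bound with the same leading constant, valid for all estimators (Theorem 3.3).
3. Under these conditions we evaluate the best factor from polynomial to exponential ill-posedness (Corollary 4.1). For oracle risks of at least $(\log n)/n$, this answers Horowitz's question. There is no first-order loss in the mild case. In the severe case the unavoidable loss is of order $\log\log n$ in probability and $\log n$ in mean.

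Section 2 gives background. Section 3 presents the method and the theorems, Section 4 evaluates the factor, and Section 5 concludes. The appendix contains the proofs.

## 2. BACKGROUND

### 2.1 The Inverse Problem

Let $X,W\in[0,1]$ have joint density $f_{XW}$, and let $f_W$ be the density of $W$. Define $(Ah)(w)=\int h(x)f_{XW}(x,w)\,dx$. Then (1.1) says that $Ag=\mathbb E(Y\mid W=\cdot)f_W$.

Fix an orthonormal basis $\{\psi_j\}$ of $L_2[0,1]$. Let $S_J$ be the span of its first $J$ elements and $P_J$ the projection on $S_J$. Put $P_J^\perp=I-P_J$ and $g_J=P_Jg$. Ill-posedness is measured by

$$\rho_J=\sup_{h\in S_J}\|h\|/\|Ah\|.$$

It is called mild if $\rho_J\asymp J^\beta$ and severe if $\rho_J\asymp e^{\beta J}$. We identify $S_N$ with $\mathbb R^N$. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $[\cdot]_+$ is the positive part.

### 2.2 The Series Estimator and the Oracle

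Let $N$ be a pilot length, $\psi=(\psi_1,\dots,\psi_N)'$, and $A_N=\mathbb E\,\psi(W)\psi(X)'$. Horowitz's estimator first computes

$$\tilde g=\Big[\sum_i\psi(W_i)\psi(X_i)'\Big]^{-1}\sum_i\psi(W_i)Y_i \tag{2.1}$$

and then truncates it to $P_J\tilde g$. Write $\sigma^2(w)=\mathbb E(U^2\mid W=w)$ and

$$\Omega=\mathbb E\,\sigma^2(W)\psi(W)\psi(W)',\qquad \Sigma=A_N^{-1}\Omega(A_N^{-1})',$$

$$V_J=\operatorname{tr}(P_J\Sigma P_J),\qquad\lambda_J=\|P_J\Sigma P_J\|.$$

The asymptotic integrated mean-square error of $P_J\tilde g$ is

$$R_n(J)=\|g-g_J\|^2+V_J/n.$$

Its minimum over $J\le N$ is Horowitz's benchmark and ours.

### 2.3 Related Statistics Literature

Loubes and Marteau (2009) and Johannes and Schwarz (2010) studied adaptation in (1.1) with known eigenfunctions.

More is known in the Gaussian sequence model with a known operator. Cavalier, Golubev, Picard, and Tsybakov (2002) obtained leading constant one for polynomial spectra. For exponential spectra, Tsybakov (2000) showed that a logarithmic loss can be necessary. Cavalier, Golubev, Lepski, and Tsybakov (2004) and Golubev (2004) obtained sharp results in that case. The closest upper bounds to ours are those of Cavalier and Golubev (2006) and Golubev (2010). The function $r$ below is a version of Golubev's Chernoff penalty. His bound contains the sum of this penalty and the variance. In the diagonal case ours contains their maximum, which is what an exact constant requires when the two are comparable.

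Our rule combines Lepski's (1990) method with Mallows' criterion. Spokoiny and Willrich (2019) calibrate a Lepski-type rule separately for bounds in probability and in mean, as we do. The lower bound in mean uses the constrained-risk idea of Lepski (1990) and Brown and Low (1996). The new ingredients are the factor (3.2) for correlated coefficients, the tests that attain it when $A$ is estimated, and the matching prior.

## 3. MAIN RESULTS

### 3.1 Description of the Method

Put $\phi(a)=a-\log(1+a)$. For a nonzero $G\succeq0$ with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and for $x>0$, define

$$r(G,x)=\max\Big\{\sum_i\mu_ia_i:\ a_i\ge0,\ \sum_i\phi(a_i)\le2x\Big\}. \tag{3.1}$$

Informally, this is the largest signal energy that can be hidden in $N(0,G)$ noise at Kullback–Leibler cost $x$. For $c\ge1$ let

$$G_J(c)=\big[\Sigma^{1/2}(I-cP_J^\perp)\Sigma^{1/2}\big]_+ .$$

Our factor and a simpler majorant of it are

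$$\Pi_J(x)=\min\{c\ge1:\ r(G_J(c),x)\le cV_J\},\qquad \bar\Pi_J(x)=\max\{1,\ r(G_J(1),x)/V_J\}. \tag{3.2}$$

To see where (3.2) comes from, suppose that $g$ goes undetected. The loss $\|g\|^2$ exceeds $cR_n(J)$ exactly when $n\,g'(I-cP_J^\perp)g>cV_J$. So $\Pi_J$ is the smallest $c$ for which no hidden signal does this. The two factors coincide when $\Sigma$ is diagonal. Lemma 1 gives

$$\Pi_J(x)\le\bar\Pi_J(x)\le\max\big\{1,\ 2(\lambda_Jx/V_J)^{1/2}+2\lambda_Jx/V_J\big\}. \tag{3.3}$$

In particular, both equal one if $\lambda_Jx/V_J\le1/8$.

Choose $\omega=\omega_n\to\infty$ so slowly that $\ell=\omega^{24}=O(\log\log\log n)$. The exponents are chosen only for convenience in the proofs. Take $p=0$ for a bound in probability or $p=1$ for a bound in mean. Set

$$x_J=\ell+\log J+p\log(V_J/V_1),\qquad D_J=V_J+\lambda_Jx_J,$$

$$c_J=\Pi_J(x_J),\qquad M_J=\Sigma^{-1/2}G_J(c_J)\Sigma^{-1/2}.$$

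As a safeguard, if $\|M_J\|>\omega$ or $D_J>\omega c_JV_J$, replace $(c_J,M_J)$ by $(\bar\Pi_J(x_J),P_J)$. Finally, let $q_J=\operatorname{tr}(M_J\Sigma)+c_JV_J$. All these quantities are functions of $\Sigma$.

The procedure has three steps.

*Calibration.* Use the first $n_1=\lfloor n/\log n\rfloor$ observations to compute (2.1), its residuals, and the sample analog $\hat\Sigma$ of $\Sigma$. Squared residuals replace $\sigma^2(W_i)$. Compute $\tilde g$ from the other $n_2=n-n_1$ observations, and put $y=\sqrt{n_2}\,\tilde g$. The next two steps use $\hat\Sigma$ in place of $\Sigma$.

*Screening.* Let $\hat L$ be the smallest $L\ge1$ such that

$$\min_{h\in S_L}(y-h)'M_K(y-h)\le(1+1/\omega)q_K\quad\text{for all }L<K\le N. \tag{3.4}$$

*Selection.* Call $K\le N$ a candidate if $D_K\le\omega^2D_{\hat L}$. Let $\hat J$ minimize $2V_K-\|P_Ky\|^2$ over the candidates.

The estimator $\hat g$ is $P_{\hat J}\tilde g$, projected on the ball of radius $n$. It is zero if a required inverse does not exist.

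### 3.2 Formal Results

Fix $C_0<\infty$, $\tau\ge0$, and $s>\max(7/4,\tau+1/2)$.

**Assumption 1:** $f_{XW}\le C_0$ and $f_W\ge1/C_0$.

**Assumption 2:** $\sigma^2\ge1/C_0$, and $\mathbb E(|U|^k\mid W)\le k!\,C_0^k$ for integers $k\ge2$.

**Assumption 3:** (i) $|\psi_j|\le C_0j^\tau$. (ii) $A$ is one-to-one, $\rho_1\le C_0$, $\rho_{J+1}\le C_0\rho_J$, and $J^{1+4\tau}\le C_0\rho_J^2$. (iii) $\|Ah\|\le C_0\|P_JAh\|$ for $h\in S_J$ and $J\ge C_0$.

**Assumption 4:** $\|g\|\le C_0$. For all $J$, $\|g-g_J\|\le C_0J^{-s}$ and $\|A(g-g_J)\|\le C_0J^{-s}/\rho_J$.

The hypotheses of Horowitz's Theorem 3.2, which include $s>3+2\tau$, imply these assumptions with one exception. The exception is the lower bound on $f_W$, which he uses in proving his Lemma 3.

The refined factor needs the usual link condition (Chen and Reiss 2011). This condition does not require the $\psi_j$ to be eigenfunctions.

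**Assumption 5:** For all $h$, $\ C_0^{-1}\|Ah\|^2\le\sum_j\rho_j^{-2}\langle h,\psi_j\rangle^2\le C_0\|Ah\|^2$.

Call $N$ *admissible* if $n/C_1\le\rho_N^2N^{7/2}\le C_1n$, where $C_1$ is any fixed constant. This is the order of Horowitz's pilot length.

**Theorem 3.1:** Let Assumptions 1–4 hold, and let $N$ be nonrandom and admissible. Put

$$T_n=\min_{J\le N}\bar\Pi_J(x_J)R_n(J).$$

The following hold uniformly over distributions that satisfy the assumptions.

(i) For $p\in\{0,1\}$ and every $\varepsilon>0$, $\ \mathbb P\{\|\hat g-g\|^2>(1+\varepsilon)T_n\}\to0$.

(ii) For $p=1$, $\ \mathbb E(\|\hat g-g\|^2/T_n)\le1+o(1)$.

If Assumption 5 also holds, then (i) and (ii) hold with $\Pi_J$ in place of $\bar\Pi_J$. ■

Admissibility implies $C^{-1}\log n\le N\le Cn^{2/9}$. By (3.3), the factor for $p=0$ is therefore at most

$$(2+o(1))\log N\le(4/9+o(1))\log n.$$

In the severe case $N\asymp\log n$, and the factor is at most $(2+o(1))\log\log n$. Neither statement uses Assumption 5.

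### 3.3 Choosing the Pilot Length

We use Horowitz's device. Let $\check A_J$ be the sample analog of $A_J$ in the calibration sample. Let $\hat N$ be the smallest $J\ge\log\log n$ with $\|\check A_J^{-1}\|^2J^{7/2}\ge n$, capped at $n$. The norm is infinite if $\check A_J$ is singular.

**Theorem 3.2:** Under the same assumptions, all conclusions of Theorem 3.1 hold for $N=\hat N$, with $T_n$ evaluated at $\hat N$. ■

### 3.4 Lower Bounds

Fix $f_{XW}$, a nonrandom admissible $N$, and a function $\sigma_0$ that is bounded and bounded away from zero. Take $C_0$ large relative to these bounds, and put $v=\sigma_0^2f_W$.

**Assumption 6:** (i) $\rho_K/\rho_J\ge C_0^{-1}(K/J)^{1/C_0}$ for $K\ge J$. (ii) As $\min(K,k)\to\infty$,

$$\sup_{h\in S_K}\operatorname{dist}(Ah/v,S_{K+k})/\|Ah\|\to0.$$

Part (ii) says that the basis can approximate the efficient instruments. Horowitz's Assumption 5(iv) gives $\|P_K^\perp Ah\|=o(\|Ah\|)$ on $S_K$, which implies (ii) when $v$ is constant. It also implies (ii) for continuous $v$ and the cosine or Legendre basis, by uniform approximation of $1/v$.

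Let $\mathcal M_n$ contain all distributions that have this $f_{XW}$ and satisfy (1.1), Assumptions 2 and 4, and $\sup|\sigma^2-\sigma_0^2|\le1/\log n$. Here and in Section 4, $\Sigma$ is computed with $\sigma_0$. By Lemma 1(iii), this changes $R_n$ and $\Pi_J$ only by factors $1+o(1)$.

Let $\mathbb P_g$ be the distribution under which

$$Y=\mathbb E[g(X)\mid W]+\sigma_0(W)\epsilon,$$

where $\epsilon$ is standard normal and independent of $(X,W)$. Define

$$R_n^*=\max\Big\{\min_{J\le N}R_n(J),\ (\log n)/n\Big\}.$$

**Theorem 3.3:** Let Assumptions 1, 3, 5, and 6 hold. Let $\bar g$ be any estimator. It may depend on $f_{XW}$ and $\sigma_0$.

(i) Suppose that $J=J_n\to\infty$, $\rho_J^2J^{2s+1}=o(n)$, and $\liminf\Pi_J(\log V_J)>1$. If $n\mathbb E_0\|\bar g\|^2\le V_J^{o(1)}$, then

$$\sup_{\mathcal M_n}\frac{\mathbb E\|\bar g-g\|^2}{R_n(J)}\ge(1-o(1))\,\Pi_J(\log V_J).$$

(ii) In the severe case, put $\underline\Pi_n=\min\{\Pi_J(\log\log n):n^{1/3}\le\rho_J^2\le n^{1/2}\}$. Then $\underline\Pi_n\asymp\log\log n$, and for every $\varepsilon\in(0,1)$,

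$$\inf_{\mathcal M_n}\mathbb P\{\|\bar g-g\|^2\le(1-\varepsilon)\underline\Pi_nR_n^*\}\to0.\quad■$$

The condition on $\bar g$ in (i) is a weak oracle inequality at $g=0$. Suppose that $\ell+\log J=o(\log V_J)$. Then $\hat g$ with $p=1$ satisfies this condition, and $x_J\sim\log V_J$. Thus Theorem 3.1 attains the factors $\Pi_J$ at all lengths simultaneously, and their leading constant cannot be reduced along any such sequence covered by (i). No diagonality is required.

## 4. EXAMPLES

Call $a_n$ the *best factor in mean* if

$$\inf_{\bar g}\sup_{\mathcal M_n}\mathbb E\|\bar g-g\|^2/R_n^*\sim a_n.$$

Call it the *best factor in probability* if $\sup_{\mathcal M_n}\mathbb P(\|\bar g-g\|^2>ca_nR_n^*)\to0$ is achievable for every $c>1$ and for no $c<1$.

Let $u\in(0,1)$ solve

$$-\log(1-u)-\sum_{k\ge1}u^k/k^2=4\beta^2, \tag{4.1}$$

and put $\chi(\beta)=\max\{1,\,-u^{-1}\log(1-u)-1\}$.

**Corollary 4.1:** Let Assumptions 1, 3, 5, and 6 hold. The best factors are given below, and $\hat g$ attains them. The entries equal to 1, and the orders of the other entries, hold without diagonality. The remaining constants are for diagonal $\Sigma$ with $\Sigma_{jj}\sim C\exp(2\beta j^\gamma)$.

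| Order of $\rho_J$ | In mean ($p=1$) | In probability ($p=0$) |
|---|---|---|
| $J^\beta$ | $1$ | $1$ |
| $\exp(\beta J^\gamma)$, $0<\gamma<1/2$ | $1$ | $1$ |
| $\exp(\beta J^{1/2})$ | $\chi(\beta)$ | $1$ |
| $\exp(\beta J^\gamma)$, $1/2<\gamma<1$ | $2\gamma(2\beta)^{1/\gamma}(\log n)^{2-1/\gamma}$ | $1$ |
| $\exp(\beta J)$ | $2(1-e^{-2\beta})\log n$ | $2(1-e^{-2\beta})\log\log n$ |

■

The diagonal case arises with the cosine basis, constant $\sigma_0$, and

$$f_{XW}(x,w)=1+d\sum_{j\ge1}e^{-\beta j^\gamma}\cos(j\pi x)\cos(j\pi w)$$

for small $d>0$.

The equation $-\log(1-u)=2u$ has the root $u=0.7968\ldots$. Hence $\chi(\beta)=1$ exactly when $\beta\le0.362\ldots$.

The last factor in mean exceeds $(4/3)\log n$ when $\beta>\frac12\log3$. For these designs, no estimator satisfies Horowitz's inequality uniformly with the actual mean in place of the mean of the leading term.

## 5. CONCLUSIONS

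Under the conditions above, the cost of choosing the series length is governed by the signal energy that can be hidden in the estimated coefficients, relative to their total variance. Not knowing the operator adds nothing to this cost to first order. The results are asymptotic, and the lower bounds concern the worst case over $\mathcal M_n$. We have not studied how to choose $\omega$ in small samples.

## APPENDIX

Throughout, $n$ is large. Unless stated otherwise, $C$ denotes constants that depend only on those in the assumptions and on $C_1$.

**Lemma 1:** (i) For $G\succeq0$ nonzero,

$$\operatorname{tr}G+r(G,x)=\min_{0<\alpha<1/\|G\|}\alpha^{-1}\{2x-\log\det(I-\alpha G)\}, \tag{A.1}$$

$$2\|G\|x\le r(G,x)\le2(x\|G\|\operatorname{tr}G)^{1/2}+2\|G\|x. \tag{A.2}$$

Also, $r(G,\kappa x)\le\kappa r(G,x)$ for $\kappa\ge1$.

(ii) Inequality (3.3) holds. With $G=\Sigma^{1/2}M_J\Sigma^{1/2}$, the pair $(c_J,M_J)$ satisfies:

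- (a) $0\preceq M_J\preceq\omega I$ and $M_J\succeq I-c_JP_J^\perp$;
- (b) $\operatorname{tr}G\le V_J$, $\|G\|\le\lambda_J$, and $r(G,x_J)\le c_JV_J$;
- (c) $P_JM_J\Sigma M_JP_J\preceq P_J\Sigma P_J$;
- (d) $D_J\le\omega c_JV_J$.

(iii) If $\kappa^{-1}\Sigma\preceq\tilde\Sigma\preceq\kappa\Sigma$ and $\tilde x\le\kappa x$, then each factor in (3.2) at $(\tilde\Sigma,\tilde x)$ is at most $\kappa^3$ times its value at $(\Sigma,x)$.

(iv) Suppose that $\kappa^{-1}\Lambda\preceq\Sigma\preceq\kappa\Lambda$, where $\Lambda=\operatorname{diag}(\rho_j^2)$. Then $\Pi_J(x)\ge2\kappa^{-2}\lambda_Jx/V_J$, and the safeguard is not used once $\omega\ge2\kappa^2$.

*Proof:* (i) For $a\ge0$,

$$\alpha\mu a-\phi(a)\le-\alpha\mu-\log(1-\alpha\mu),$$

with equality at $a=\alpha\mu/(1-\alpha\mu)$. Sum over the eigenvalues, and choose $\alpha$ so that the constraint in (3.1) binds. This proves (A.1) and identifies the maximizer.

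The lower bound in (A.2) follows by taking $a_1=2x$. For the upper bound, use $-z-\log(1-z)\le z^2/[2(1-z)]$ and $1/\alpha=\|G\|+w$. This gives $r\le2x\|G\|+2xw+\operatorname{tr}(G^2)/(2w)$, and we minimize over $w$. The last claim follows from $\phi(a/\kappa)\le\phi(a)/\kappa$.

(ii) Put $H=I-cP_J^\perp$. The positive eigenvalues of $G_J(c)$ are

$$\mu_i=\max_{\dim S=i}\ \min_{0\ne h\in S}\frac{h'Hh}{h'\Sigma^{-1}h},\qquad i\le J. \tag{A.3}$$

They are continuous and nonincreasing in $c$. At $c=1$ they are those of $P_J\Sigma P_J$. This gives (3.3) and (b).

Any symmetric $B$ satisfies $[B]_+\succeq B$ and $[B]_+^2\preceq B^2$. So, without the safeguard, $M_J\succeq H$ and $M_J\Sigma M_J\preceq H\Sigma H$. These give (a) and (c), while (d) holds by construction. With the safeguard, (a) and (c) are immediate and (d) follows from (A.2).

(iii) By (A.3), each $\mu_i$ changes by a factor of at most $\kappa$. So does $V_J$. Now apply (i) and monotonicity in $c$.

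(iv) Taking $h=\psi_J$ in (A.3) gives $\mu_1\ge\rho_J^2/\kappa\ge\lambda_J/\kappa^2$. With (A.2), this proves the first claim and $D_J\le(1+\kappa^2)c_JV_J$.

Next, $M_J\Sigma M_J\preceq\mu_1^2\Sigma^{-1}$ and $\mu_1\le\kappa\rho_J^2$. Write $h_1=P_Jh$ and $h_2=P_J^\perp h$. Then

$$h'M_J\Sigma M_Jh\le2h_1'\Sigma h_1+2\mu_1^2h_2'\Sigma^{-1}h_2\le2\kappa^3h'\Lambda h\le2\kappa^4h'\Sigma h.$$

Choosing $h$ to be a leading eigenvector of $M_J$ gives $\|M_J\|^2\le2\kappa^4$. Q.E.D.

Assumptions 1 and 2 give $C^{-1}I\preceq\Omega\preceq CI$. Since $\Sigma^{-1}=A_N'\Omega^{-1}A_N$, Assumptions 3(iii) and 5 then imply the hypothesis of part (iv).

**Lemma 2:** Let Assumptions 1–4 hold and $N$ be admissible. For either subsample, of size $k\in\{n_1,n_2\}$, put

$$z=k^{-1/2}\sum_i\Omega^{-1/2}\psi(W_i)U_i.$$

For each fixed $C'$,

$$\mathbb Ee^{u'z}\le\exp\{(1+n^{-1/5})\|u\|^2/2\}\quad\text{if }\|u\|\le C'\sqrt N. \tag{A.4}$$

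With probability at least $1-Cn^{-5}$, the estimator (2.1) from that subsample satisfies

$$\sqrt k(\tilde g-g_N)=A_N^{-1}\Omega^{1/2}(z+e),\qquad\|z\|\le C\sqrt N,\quad\|e\|\le1/2. \tag{A.5}$$

With the same probability, $(1-\delta_n)\Sigma\preceq\hat\Sigma\preceq(1+\delta_n)\Sigma$, where $\delta_n=(\log n)^{-1/C}$.

*Proof:* Let $\zeta=\sup_x\|\psi(x)\|$ and $g^\perp=g-g_N$. The assumptions give

$$\log n\le CN,\quad\zeta^4\le CnN^{-5/2},\quad\|A_N^{-1}\|\le C\rho_N,\quad\|g^\perp\|_\infty\le CN^{\tau+1/2-s}.$$

The last bound follows by summing over dyadic blocks of coefficients. Note that $\zeta^4(\log n)/k\le C$.

The function $f=k^{-1/2}u'\Omega^{-1/2}\psi$ satisfies $\mathbb E[f(W)U]^2=\|u\|^2/k$ and $\|f\|_\infty=o(n^{-1/5})$. Expanding the exponential and using Assumption 2 gives

$$\mathbb Ee^{f(W)U}\le1+(1+C\|f\|_\infty)\|u\|^2/(2k).$$

This proves (A.4). Chernoff's bound on a $1/2$-net of the unit sphere, of size at most $5^N$, then gives $\|z\|\le C\sqrt N$ with the stated probability.

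We use the following consequence of the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Z$ have dimensions at most $n$, with $\|Z\|\le B$ and $\|\mathbb EZZ'\|,\|\mathbb EZ'Z\|\le\nu$. With probability at least $1-n^{-5}$, the average of $k$ independent copies is within

$$C\{(\nu\log n/k)^{1/2}+B\log n/k\}$$

of $\mathbb EZ$. We apply this four times.

1. For $Z=\psi(W)\psi(X)'$, take $B=\zeta^2$ and $\nu=CN$. The error $\Delta$ in estimating $A_N$ satisfies $\|\Delta\|\le C(N\log n/k)^{1/2}$. Hence $\rho_N\|\Delta\|\le CN^{-1/4}$.
2. For $Z=\psi(W)g^\perp(X)$, take $B=C\zeta$ and $\nu=CN^{1-2s}$. Since $\|\mathbb EZ\|\le CN^{7/4-s}n^{-1/2}$, the average $d$ satisfies $\sqrt k\|d\|=o(1)$.
3. For the Gram matrices of $\psi(W)$ and $\psi(W)\otimes\psi(X)$, take $B,\nu\le C\zeta^4$. Both empirical Gram matrices have norm at most $C$.
4. For $Z=\psi(W)\psi(W)'U^21\{|U|\le C\log n\}$, take $B=C\zeta^2\log^2n$ and $\nu=C\zeta^2$. By Assumption 2, the truncation changes the mean by $O(n^{-1})$ and affects no observation with probability $1-n^{-5}$. So the untruncated average is within $n^{-1/5}$ of $\Omega$.

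Now $(A_N+\Delta)(\tilde g-g_N)=k^{-1/2}\Omega^{1/2}z+d$, so $\|\tilde g-g_N\|\le C\rho_N(N/k)^{1/2}$. It remains to bound $\sqrt k\,\Delta(\tilde g-g_N)$. For $k=n_2$,

$$\sqrt k\|\Delta\|\,\|\tilde g-g_N\|\le CN^{-3/4}(\log n)^{1/2}\le CN^{-1/4},$$

which proves (A.5). For $k=n_1$ this calculation loses a factor $(\log n)^{1/2}$. **The bound on $e$ in (A.5) is therefore asserted, and used, only for $k=n_2$.** For the calibration estimator $\check g$ we need only the bound already proved, $\|\check g-g_N\|\le CN^{-3/4}$.

The calibration residuals equal $U_i+g^\perp(X_i)+(g_N-\check g)(X_i)$. By item 3, for every unit vector $u$, the empirical $L_2$ norm of $u'\psi(W)(g^\perp+g_N-\check g)(X)$ is at most $C(\|g^\perp\|_\infty+\|\check g-g_N\|)$. Item 4 and the triangle inequality then give $\|\hat\Omega-\Omega\|\le(\log n)^{-1/C}$. Finally,

$$A_N\hat\Sigma A_N'=(I+\Delta A_N^{-1})^{-1}\hat\Omega\,[(I+\Delta A_N^{-1})^{-1}]',$$

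and item 1 gives the claim about $\hat\Sigma$. Q.E.D.

In Lemmas 3 and 4 we condition on a calibration sample for which $\hat\Sigma$ satisfies Lemma 2. Let $\mathcal E$ be the event (A.5) for the main sample. Write $\mathbb E^*Z=\mathbb E(Z1_{\mathcal E})$ and $\mathbb P^*(F)=\mathbb P(F\cap\mathcal E)$. Put

$$b=\sqrt{n_2}\,g_N,\qquad\xi=y-b,\qquad\eta=\hat\Sigma^{-1/2}\xi,\qquad\delta=\omega^{-12}.$$

Note that $\delta_n=o(\delta)$.

**Lemma 3:** For every fixed nonzero $G\succeq0$ and $t>0$,

$$\mathbb E^*(\eta'G\eta-\operatorname{tr}G)^2\le C\{\|G\|\operatorname{tr}G+\delta^2(\operatorname{tr}G)^2\}, \tag{A.6}$$

$$\mathbb P^*\big\{(\eta'G\eta)^{1/2}>(1+\delta)[\operatorname{tr}G+r(G,t)]^{1/2}+\|G\|^{1/2}\big\}\le2e^{-t}. \tag{A.7}$$

In particular, $\mathbb E^*\eta'G\eta\le C\operatorname{tr}G$.

*Proof:* Let $\tilde z=\hat\Sigma^{-1/2}A_N^{-1}\Omega^{1/2}z$. Its covariance is $S=I+O(\delta_n)$, and $\|\eta-\tilde z\|\le1$ on $\mathcal E$. Write $\tilde z=n_2^{-1/2}\sum_i z_i$ with independent, identically distributed summands. Then

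$$\operatorname{Var}(\tilde z'G\tilde z)\le2\operatorname{tr}(GSGS)+n_2^{-1}\mathbb E(z_1'Gz_1)^2\le C(1+\zeta^2/n)\|G\|\operatorname{tr}G.$$

The mean is $\operatorname{tr}(GS)$. On $\mathcal E$,

$$|\eta'G\eta-\tilde z'G\tilde z|\le2(\|G\|\tilde z'G\tilde z)^{1/2}+\|G\|.$$

These facts prove (A.6).

For (A.7) we use truncated Gaussian integration, as in Spokoiny and Zhilova (2013). Let $0<\alpha<1/\|G\|$ and $w=(\alpha G)^{1/2}\tilde z/(1+\delta)$, so that $\|w\|\le C\sqrt N$ on $\mathcal E$. Let $\nu\sim N(0,I_N)$ be independent of the data, and put $a=(C+2)\sqrt N$. On $\mathcal E$,

$$\mathbb E_\nu\big[e^{\nu'w}1\{\|\nu\|\le a\}\big]=e^{\|w\|^2/2}\,\mathbb P_\nu(\|\nu+w\|\le a)\ge\tfrac12e^{\|w\|^2/2}.$$

Fubini's theorem and (A.4) give

$$\mathbb E^*e^{\|w\|^2/2}\le2\mathbb Ee^{\alpha\nu'G\nu/2}=2\det(I-\alpha G)^{-1/2}.$$

Apply Markov's inequality, (A.1), and $\|\eta-\tilde z\|\le1$. Q.E.D.

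**Lemma 4:** In this lemma, compute all quantities from $\hat\Sigma$. Put $B_K=\|P_K^\perp b\|^2$, $R_K=V_K+B_K$, and $\mathcal L=\|P_{\hat J}y-b\|^2$. Fix $J\le N$ and let $T=c_JR_J$. Then

$$\mathbb P^*\{\mathcal L>(1+C\omega^{-1/4})T\}\le C\omega^{-1/4}.$$

If $p=1$, then also $\mathbb E^*\mathcal L\le(1+C\omega^{-1/2})T$.

*Proof:* The letters (a)–(d) refer to Lemma 1(ii). The sequence $D_K$ is increasing. Let $L^*$ and $K^*$ be the largest indices with $D_{L^*}\le\omega^5T$ and $D_{K^*}\le\omega^7T$. By (d), $J\le L^*\le K^*$. Put $\varepsilon=\omega^{-1/2}$.

*Step 1: screening rarely overshoots.* For $K>L^*$, (d) gives $q_K\ge\omega^4T$. Hence (a) gives

$$(P_J^\perp b)'M_K(P_J^\perp b)\le\omega^{-3}q_K.$$

If $\hat L>L^*$, then (3.4) fails at $L=\hat L-1\ge J$ for some $K\ge\hat L$. Taking $h=P_Jb$ there shows that the event

$$F_K=\{\xi'M_K\xi>(1+1/(2\omega))q_K\}$$

occurs.

Apply (A.7) with $G=\hat\Sigma^{1/2}M_K\hat\Sigma^{1/2}$ and $t_K=(1+1/(4\omega))x_K$. By (b) and Lemma 1(i),

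$$\operatorname{tr}G+r(G,t_K)\le(1+1/(4\omega))q_K,\qquad\|G\|\le q_K/\ell.$$

Therefore $\mathbb P^*(F_K)\le2e^{-t_K}$. Summing over $K$ gives $\mathbb P^*(\hat L>L^*)\le C\omega e^{-\ell}$.

Now let $p=1$. Let $K^+$ be the largest index with $D_{K^+}\le\omega^2D_K$. When $L^*<\hat L\le K$, the index $J$ is a candidate and $\hat J\le K^+$. If $\hat J<J$, the selection criterion gives $\|(P_J-P_{\hat J})y\|^2\le2V_J$. So, whether or not $\hat J<J$,

$$\mathcal L\le4T+2\|P_{K^+}\xi\|^2.$$

Using (A.2) and integrating (A.7) over $t\ge2x_{K^+}$ gives

$$\mathbb E^*(\|P_{K^+}\xi\|^2-CD_{K^+})_+\le C\omega^2D_Ke^{-2x_K}.$$

We have $D_K\le2V_Kx_K$ and $V_Ke^{-x_K}=V_1e^{-\ell}/K$. Also, $x_Ke^{-x_K/(4\omega)}\le8\omega K^{-1/(8\omega)}$. It follows that

$$\mathbb E^*\mathcal L1\{\hat L>L^*\}\le C\omega^2\sum_KD_Ke^{-t_K}\le C\omega^4e^{-\ell}V_1\le\varepsilon T.$$

*Step 2: selection is accurate up to $K^*$.* We have $V_{K^*}\le\omega^7T$ and $\lambda_{K^*}\le\omega^{-17}T$. With $0/0=0$, define

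$$Z_1=\max_{K\le K^*}\big|\|P_K\xi\|^2-V_K\big|,\qquad Z_2=\max_{K\le K^*}\frac{\langle b,(P_{K^*}-P_K)\xi\rangle^2}{B_K}.$$

Divide $\{1,\dots,K^*\}$ into at most $2\omega^8$ intervals on which $\lfloor\omega V_K/T\rfloor$ is constant. By monotonicity, $Z_1$ exceeds the maximum over their endpoints by at most $T/\omega$. At each endpoint, (A.6) bounds the second moment by $C\omega^{-10}T^2$. Thus $\mathbb E^*Z_1\le CT/\omega$.

If $k$ is the right endpoint of the interval containing $K$, then $B_k\le B_K$ and

$$\langle b,(P_k-P_K)\xi\rangle^2\le B_K(T/\omega+2Z_1),\qquad\mathbb E^*\langle b,(P_{K^*}-P_k)\xi\rangle^2\le C\lambda_{K^*}B_k.$$

Summing the second bound, divided by $B_k$, over the endpoints gives $\mathbb E^*Z_2\le CT/\omega$.

Up to a term that does not depend on $K$, the selection criterion equals

$$R_K-(\|P_K\xi\|^2-V_K)+2\langle b,(P_{K^*}-P_K)\xi\rangle.$$

For $K\le K^*$, this is within $\varepsilon R_K+Z_1+Z_2/\varepsilon$ of $R_K$. On $\{\hat L\le L^*\}$ all candidates are at most $K^*$, and $\mathcal L\le R_{\hat J}+Z_1$. On this event, every candidate $K$ therefore satisfies

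$$\mathcal L\le(1+C\varepsilon)R_K+C(Z_1+Z_2/\varepsilon). \tag{A.8}$$

*Step 3: some candidate is good.* If $J$ is a candidate, use $R_J\le T$ in (A.8).

Otherwise $\hat L\le L_0$, where $L_0<J$ is the largest index with $D_{L_0}<D_J/\omega^2$. By (d), $V_{L_0}\le T/\omega$. Condition (3.4) with $K=J$ provides $h\in S_{\hat L}$ such that $u=b-h$ satisfies

$$(u+\xi)'M_J(u+\xi)\le(1+1/\omega)q_J.$$

Let $Z_3=|\xi'M_J\xi-\operatorname{tr}(M_J\hat\Sigma)|$. Let $Z_4$ be the squared norm of the projection of $M_J\xi$ on the fixed space $S_{L_0}+\operatorname{span}(b)$, which contains $u$. By Lemma 3 and (a)–(c),

$$\mathbb E^*Z_3\le CT/\omega,\qquad\mathbb E^*Z_4\le C(V_{L_0}+\omega\lambda_J)\le CT/\omega.$$

Since $P_J^\perp u=P_J^\perp b$ and $q_J\le2T$, property (a) gives

$$\|u\|^2\le c_JB_J+u'M_Ju\le(1+2/\omega)T+Z_3+2\|u\|Z_4^{1/2}.$$

Hence

$$R_{\hat L}\le V_{L_0}+\|u\|^2\le(1+C\varepsilon)T+C(Z_3+Z_4/\varepsilon),$$

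and we use (A.8) with $K=\hat L$.

In both cases, on $\{\hat L\le L^*\}$ we have $\mathcal L\le(1+C\varepsilon)T+Z$, where $Z\ge0$ and $\mathbb E^*Z\le C\varepsilon T$. Markov's inequality and Step 1 finish the proof. Q.E.D.

**Proof of Theorem 3.1:** Apply Lemma 4 to the $J$ that attains $T_n$. By Lemmas 1(iii) and 2, the estimated $V_J$ equals $(1+o(1))V_J$, and the estimated $c_J$ is at most $(1+o(1))\bar\Pi_J(x_J)$. Under Assumption 5, Lemma 1(iv) shows that the safeguard is not used, so $c_J\le(1+o(1))\Pi_J(x_J)$.

Projection on a ball that contains $g$ cannot increase the error. Thus

$$\|\hat g-g\|^2\le\mathcal L/n_2+\|g-g_N\|^2.$$

Since $c_J\ge1$ and $n_2\sim n$, both conclusions hold on the events of Lemma 2. Their complement has probability $O(n^{-5})$. It is negligible because $\|\hat g-g\|^2\le4n^2$ and $T_n\ge V_1/n\ge1/(Cn)$. Q.E.D.

**Proof of Theorem 3.2:** Let $N^+$ be the first $J$ with $\rho_J^2J^{7/2}\ge4n$. It is admissible for a suitable $C_1$ by Assumption 3(ii). For $J\ge C_0$, the smallest singular value of $A_J$ lies in $[1/(C_0\rho_J),1/\rho_J]$.

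By item 1 in the proof of Lemma 2, with probability $1-O(n^{-5})$ we have $\|\check A_J-A_J\|=o(1/\rho_{N^+})$ for all $J\le N^+$. On this event,

$$\rho_J/2\le\|\check A_J^{-1}\|\le2C_0\rho_J\qquad(\log\log n\le J\le N^+).$$

Hence $\hat N\le N^+$ and $\rho_{\hat N}^2\hat N^{7/2}\ge n/(4C_0^2)$, so $\hat N$ is admissible.

With probability $1-O(n^{-4})$, the bound on $\hat\Sigma$ holds at all admissible lengths at once. Since $\hat N$ depends only on the calibration sample, the preceding proof applies conditionally. The exceptional event contributes $O(n^{-1})$ to the expected ratio. Q.E.D.

**Lemma 5:** Let the assumptions of Theorem 3.3 hold. Suppose that $\rho_J^2J^{2s+1}=o(n)$, that $x\to\infty$ with $x=O(J)$, and that $c=\Pi_J(x)$ is bounded away from one. For each $t\in(0,1)$ there are priors on $g$ with the following properties.

(i) With prior probability tending to one, $\mathbb P_g\in\mathcal M_n$ and

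$$t^3cR_n(J)\le\|g\|^2\le CcV_J/n.$$

(ii) The mixture distribution $\bar{\mathbb P}$ of the sample satisfies $\bar{\mathbb P}(F)\le e^{x\sqrt t}\,\mathbb P_0(F)+o(1)$, uniformly over events $F$.

Here $C$ may also depend on the lower bound for $c-1$.

*Proof:* Put $H=I-cP_J^\perp$. Let $(\mu_i,e_i)$, $i\le J$, be the positive eigenvalues and orthonormal eigenvectors of $G_J(c)$. Let $(a_i)$ attain (3.1). Because $c>1$, continuity gives $r:=\sum\mu_ia_i=cV_J$, and (3.3) gives $r\le C\rho_J^2x$.

By Assumptions 3(ii) and 6(i), we can choose $K\ge J$ with $\rho_K/\rho_J\to\infty$ so slowly that $\rho_K^2K^{2s+1}=o(n)$. Admissibility and Assumption 3(ii) then imply $N-K\to\infty$.

*Step 1: a parametric family.* For $\theta\in\mathbb R^J$ put

$$h=\Sigma^{1/2}\sum_i\theta_ie_i,\qquad g_\theta=n^{-1/2}P_Kh,\qquad Q=h'Hh=\sum_i\mu_i\theta_i^2.$$

We have $(Hh)'\Sigma(Hh)=\sum\mu_i^2\theta_i^2$ and $\Sigma\succeq\Lambda/C$. Therefore, for $k\ge J$,

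$$(c-1)^2\rho_k^2\|P_k^\perp h\|^2\le C\rho_J^2Q\le C\rho_J^4\|\theta\|^2. \tag{A.9}$$

Taking $k=J$ shows that $\|h\|^2=Q+c\|P_J^\perp h\|^2\le CQ$. Truncation at $K$ removes only coordinates on which $H$ is negative. Thus

$$Q+cn\|P_J^\perp g_\theta\|^2\le n\|g_\theta\|^2\le CQ. \tag{A.10}$$

Taking $k=K$ in (A.9), and using $h'\Sigma^{-1}h=\|\theta\|^2$, gives

$$(n\,g_\theta'\Sigma^{-1}g_\theta)^{1/2}\le(1+C\rho_J^2/\rho_K^2)\|\theta\|.$$

For $f\in S_K$, the quantity $f'\Sigma^{-1}f$ is the squared norm of the projection of $Af/v$ on $S_N$ in $L_2(v\,dw)$. Assumption 6(ii) therefore gives, uniformly in $\theta$,

$$n\int(Ag_\theta)^2/v\le(1+o(1))\|\theta\|^2. \tag{A.11}$$

Given all $(X_i,W_i)$, the vector of the $Y_i/\sigma_0(W_i)$ is $N(\Phi\theta,I_n)$ under $\mathbb P_{g_\theta}$. The matrix $\Phi$ has independent, identically distributed rows. By (A.10), their squared norms are at most $C\rho_J^2/n$. By (A.11), $\mathbb E\Phi'\Phi\preceq(1+o(1))I$. So the expected squared Frobenius norm of $\Phi'\Phi-\mathbb E\Phi'\Phi$ is at most $C\rho_J^2J/n\to0$. Hence $t\Phi'\Phi\preceq I$ with probability tending to one.

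*Step 2: the prior.* Let $\theta=\sqrt t\,\vartheta$, where the $\vartheta_i$ are independent. If $a_i>\sqrt x$, set $\vartheta_i=(ta_i)^{1/2}$. Otherwise let $\vartheta_i\sim N(0,ta_i)$.

Then $Q$ has mean $t^2r$ and variance at most $2\mu_1\sqrt x\,r\le r^2/\sqrt x$. So $t^3r\le Q\le r$ with probability tending to one, and (A.10) gives the inequalities in (i).

On this event, $\|g_\theta\|^2\le C\rho_J^2J/n=o(K^{-2s})$. With Assumption 5, this yields Assumption 4. It also yields $\|g_\theta\|_\infty\to0$, and hence Assumption 2. Finally,

$$0\le\sigma^2-\sigma_0^2=\operatorname{Var}(g_\theta(X)\mid W)\le C\|g_\theta\|^2=o(1/\log n).$$

For the last step, use the bound $K^{-2s}$ if $J\ge\sqrt{\log n}$, and $\rho_J^2J=n^{o(1)}$ otherwise. This proves (i).

*Step 3: the likelihood ratio.* Let $Z\sim N(\vartheta,I_J)$ given $\vartheta$. When $t\Phi'\Phi\preceq I$, the standardized responses can be generated as $\sqrt t\,\Phi Z$ plus independent $N(0,I-t\Phi\Phi')$ noise. This holds both under the prior and at $\vartheta=0$. So it suffices to consider the log likelihood ratio $\Gamma$ of $Z$.

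Under the mixture, $\Gamma$ has mean

$$\tfrac12\sum_{a_i>\sqrt x}ta_i+\tfrac12\sum_{a_i\le\sqrt x}\phi(ta_i)\le(1+o(1))tx.$$

Since $a^2\le2(1+a)\phi(a)$, its variance is

$$\sum_{a_i>\sqrt x}ta_i+\tfrac12\sum_{a_i\le\sqrt x}t^2a_i^2\le Cx^{3/2}.$$

Thus $\Gamma\le x\sqrt t$ with mixture probability tending to one. A change of measure on this event proves (ii). Q.E.D.

**Proof of Theorem 3.3:** (i) Apply Lemma 5 with $x=\log V_J$, and let $F=\{n\|\bar g\|^2>V_J/x\}$. Markov's inequality gives $\mathbb P_0(F)\le V_J^{-1+o(1)}$, so $\bar{\mathbb P}(F)\to0$. Outside $F$, and for $g$ as in Lemma 5(i), we have $\|\bar g\|=o(\|g\|)$. Therefore, with joint probability tending to one, $\mathbb P_g\in\mathcal M_n$ and

$$\|\bar g-g\|^2\ge(1-o(1))t^3\Pi_J(x)R_n(J).$$

Divide by $R_n(J)$, average over this event, and let $t\uparrow1$.

(ii) Put $x=\log\log n$. For the $J$ in the definition of $\underline\Pi_n$, Lemma 1 gives $\Pi_J(x)\asymp x$ and $V_J\asymp\rho_J^2$. Choose $t$ with $t^3>1-\varepsilon$.

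Suppose that $g$ satisfies Lemma 5(i) for such a $J$ and that $\|\bar g-g\|^2\le(1-\varepsilon)\underline\Pi_nR_n^*$. Since $R_n^*\le R_n(J)$, it follows that $\|\bar g-g\|^2\le(1-\varepsilon)t^{-3}\|g\|^2$. Hence the event

$$F_J=\{1/C\le n\|\bar g\|^2/(\rho_J^2x)\le C\}$$

occurs, where $C$ depends on $\varepsilon$ and $t$.

The number of these $J$ is of order $\log n$, and each sample belongs to a bounded number of the $F_J$. So some $J$ has $\mathbb P_0(F_J)\le C/\log n$. For its prior, Lemma 5(ii) gives

$$\bar{\mathbb P}(F_J)\le C(\log n)^{\sqrt t-1}+o(1)\to0.$$

Q.E.D.

**Proof of Corollary 4.1:** *Upper bounds.* Let $J^\circ$ be the largest index with $V_{J^\circ}\le\sqrt{\log n}$. Raising the oracle length to $J^\circ$, if it is smaller, adds $o(R_n^*)$ to its risk. By Theorem 3.1, it therefore suffices to bound $\Pi_J(x_J)$ for $J^\circ\le J\le N$.

In the polynomial case, $V_J/\lambda_J\asymp J$ and $x_J=O(\log J)$ on this range. In the other cases,

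$$V_J/\lambda_J\asymp J^{1-\gamma},\qquad2\beta N^\gamma\sim\log n.$$

Moreover, $x_J\sim\log V_J\sim2\beta J^\gamma$ if $p=1$, and $x_J=\ell+\log J=O(\log J)$ if $p=0$. Inequality (3.3) gives the entries equal to 1 and all the orders.

*Constants.* In the diagonal case $\Pi_J=\bar\Pi_J$. By (A.2), $\Pi_J(x)\sim2\lambda_Jx/V_J$ whenever the right side diverges. We have $\lambda_J/V_J\sim2\beta\gamma J^{\gamma-1}$ for $\gamma<1$, and $\lambda_J/V_J\to1-e^{-2\beta}$ for $\gamma=1$. This gives the divergent entries.

For $\gamma=1/2$, put $d=\sqrt J/\beta$. For continuous $F$ with $|F(z)|\le Cz$, dominated convergence of Riemann sums gives

$$d^{-1}\sum_{i\le J}F(\mu_i/\lambda_J)\to\int_0^1F(z)\,\frac{dz}{z}.$$

In particular, $V_J\sim d\lambda_J$. The maximizer in (3.1) is $a_i=uz_i/(1-uz_i)$, where $z_i=\mu_i/\lambda_J$ and $u=\alpha\lambda_J$. For fixed $u$, the sum $d^{-1}\sum\phi(a_i)$ converges to the left side of (4.1), which is strictly increasing in $u$. Also $2x_J/d\to4\beta^2$. So $u$ converges to the root of (4.1), and

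$$\frac{r}{V_J}\to\int_0^1\frac{uz}{1-uz}\,dz=-\frac{\log(1-u)}{u}-1.$$

*Lower bounds.* For the factors in mean that exceed one, apply Theorem 3.3(i) with $\rho_J^2\asymp n/(\log n)^a$ and $a>(2s+1)/\gamma$. Then $J\sim N$, and Lemma 1(iv) gives the order of $\Pi_J$. Any estimator whose worst-case ratio is $O(\log n)$ has $n\mathbb E_0\|\bar g\|^2=O(\log^2n)$, as the theorem requires. The last entry in probability follows from Theorem 3.3(ii).

It remains to exclude factors below one. Take $g=\pm n^{-1/2}(\log n)\psi_K$ with $\rho_K^2\asymp\log^3n$. Both distributions belong to $\mathcal M_n$, and $R_n^*\le(1+o(1))\|g\|^2$. The Kullback–Leibler divergence between the two sample distributions is $O(1/\log n)$, so their total variation distance tends to zero. The inequality

$$\|\bar g-g\|^2+\|\bar g+g\|^2\ge2\|g\|^2$$

now excludes a factor below one, both in mean and in probability. Q.E.D.
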